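\documentclass[10pt,a4paper]{article}
\usepackage[textwidth=15cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sg}{\overline{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Second-Order Minimax Risk of Multi-Task Averaging\\ and Application to Kernel Mean Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
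We estimate the means of $B$ distributions in dimension $d$ from independent samples. Suppose the means form $K$ unknown groups, with within-group variance at most $\tau$ times the risk of an empirical mean. Marienwald, Fermanian and Blanchard showed, under a covering condition of this type, that the averaged risk can be multiplied by the factor $\Phi=(\tau+K/B)/(1+\tau)$, provided $\tau\gtrsim\sqrt{(\log B)/d}$. Later guarantees have the same $d^{-1/2}$ limitation. We construct an estimator which knows neither $K$ nor $\tau$ and attains, for all $\tau\in[0,1]$, the factor
\[
\Phi+\frac{C}{d}\log\big(e+\min(K,B/d)\big).
\]
For isotropic Gaussian data, the leading term is exactly minimax, and the second term has the optimal order whenever $B\geq 80d$ and $2\le K\le B/2$. With an effective dimension in place of $d$, the upper bound holds in Hilbert spaces, for unknown and unequal covariances, and for bounded or heavy-tailed data. It therefore covers kernel mean embeddings.
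\end{abstract}

\section{INTRODUCTION}

When many means are estimated together, the data of one distribution can reduce the error made on another. We determine how large this reduction can be when nothing is known about which distributions resemble each other.

Let $\mathbb{P}_1,\dots,\mathbb{P}_B$ (the \emph{tasks}) be distributions on $\R^d$ or on a separable real Hilbert space $\cH$, with means $\mu_i$ and trace-class covariances $\Sigma_i$. Write $[B]=\{1,\dots,B\}$. The data are mutually independent \emph{bags}
\begin{equation}\label{eq:model}
(X^{(i)}_k)_{1\le k\le N_i}\stackrel{\text{i.i.d.}}{\sim}\mathbb{P}_i,\qquad i\in[B].
\end{equation}
Put $\MSE(i,\hat\mu_i)=\E\|\hat\mu_i-\mu_i\|^2$. The \emph{naive estimator} $Y_i$ is the average of bag $i$, and $\sg^2>0$ denotes a common bound on its risk: $\tr\Sigma_i/N_i\le\sg^2$ for all $i$. We study the averaged relative risk
\[
R(\hat\mu):=\frac{1}{B\sg^2}\sum_{i=1}^B\MSE(i,\hat\mu_i).
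\]
The reference case is the isotropic Gaussian setting
\begin{equation}\label{eq:GI}\tag{GI}
\mathbb{P}_i=\mathcal{N}(\mu_i,I_d),\qquad N_i=N,\qquad \sg^2=d/N.
\end{equation}
The main application is to kernel mean embeddings (KME). There the observations are bounded feature vectors in an infinite-dimensional space, and the $\Sigma_i$ are unknown and vary with the task.

\subsection{Relation to Previous Work}

The name multi-task averaging is due to \citet{FGF14}. Our starting point is the main theorem of \citet{MFB21}. They detect neighboring tasks by pairwise tests and shrink each $Y_i$ towards its neighbors. Define
\[
\Phi(\tau,\nu):=\frac{\tau}{1+\tau}+\frac{\nu}{1+\tau}.
\]
Under \eqref{eq:GI}, they obtain $R\le\Phi(\tau,K/B)$, conditionally on the success of the tests, if the means are covered by $K$ balls of radius $\sg\sqrt{\tau/12}$. The parameter $\tau$ is chosen in advance and must be at least of order $\sqrt{(\log B)/d}$. The tests use an independent copy of the data; a version without that copy loses a factor of at least two. They ask whether the factor $\Phi$ is minimax, and whether $\log B$ can be removed.

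The strongest subsequent results we know of are those of \citet{BFM24}, recently applied to federated learning by \citet{FLB26}. They treat heterogeneous tasks and unknown covariances, adapt to $\tau$ by Q-aggregation, and give a minimax analysis as the dimension tends to infinity. Their guarantees hold for each task, but do not go below the order $(\log B)/\sqrt{d^\bullet}$, where $d^\bullet=(\tr\Sigma)^2/\tr\Sigma^2$. Under \eqref{eq:GI} this is $(\log B)/\sqrt d$.

Two other lines of work apply to \eqref{eq:GI}. For exactly clustered means, the rate $K/B+(\log K)/d$ is known up to constant factors; see \citet{KLTZ19}. Sharp oracle inequalities for aggregating linear estimators were proved by \citet{LB06}, \citet{DS12} and \citet{B18}. In particular, Theorem~5.1 of \citet{B18}, applied to a discretization of our candidates, gives leading constant one with a remainder $(\log K)/d$ and a discretization term. That theorem concerns white Gaussian noise of known variance.

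We go beyond these results in three ways. We obtain a remainder of order $1/d$ for unknown covariances and non-Gaussian data. We replace $\log K$ by $\log(e+\min(K,B/d))$, which is an improvement even under \eqref{eq:GI}. We prove that this is the true order of the second term of the minimax risk.

Section~\ref{sec:method} defines the estimator and Section~\ref{sec:theory} states the results. The proofs are in Appendices~\ref{app:main} to~\ref{app:noise}.

\section{METHOD}\label{sec:method}

\subsection{Overview of the Approach}

Testing whether two given means coincide requires a squared distance of order $\sg^2/\sqrt d$. This is the source of the earlier limitation. We avoid pairwise decisions and compare whole partitions of the tasks, through an unbiased estimate of the loss built from the two halves of each bag. The candidates themselves use the full bags, so halving costs nothing in the leading term.

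A union bound over the $K^B$ partitions into $K$ groups costs $\log K$ per task. However, two candidates with very different weights have very different noise, and their average is then much better than their mean loss suggests. Only partitions close to the best one can cause harm. Moving a task into a group of size $v$ changes the weight matrix by about $1/v$ in squared Frobenius norm, and the resulting gain from averaging outweighs the fluctuations unless $v\gtrsim d$. There are at most about $B/d$ such groups. This heuristic explains the term $\min(K,B/d)$; Lemmas~\ref{lem:count} and~\ref{lem:noise} make it rigorous.

\subsection{Proposed Approach}

We view $\mu=(\mu_i)$ and $Y=(Y_i)$ as elements of $\cH^B$, with $\|y\|^2=\sum_i\|y_i\|^2$. A $B\times B$ matrix acts by $(Ay)_i=\sum_jA_{ij}y_j$, and $\|A\|_F$ is its Frobenius norm.

Assume that the $N_i$ are even. (Otherwise discard one point and let $\sg^2$ refer to the remaining ones.) Let $Y_i'$ and $Y_i''$ be the averages of the two halves of bag $i$, so that $Y=(Y'+Y'')/2$, and put $W=(Y'-Y'')/2$. Under \eqref{eq:GI} nothing needs to be discarded: for any $N\ge1$, adding and subtracting an independent $\mathcal{N}(0,I_d/N)$ vector to $Y_i$ produces two independent halves.

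We identify a partition of $[B]$ with the orthogonal projection $P$ that averages over its cells, and write $K(P)$ for the number of cells. A \emph{candidate} is a pair $(P,\Gamma)$ with $\Gamma=\mathrm{diag}(\gamma_i)$ and $\gamma_i\in[0,1]$. We denote it by its matrix
\[
A=\Gamma+(I-\Gamma)P.
\]
Thus $AY$ shrinks each $Y_i$ towards the average of its cell, as in \citet{MFB21}. A candidate is \emph{moderate} if all $\gamma_i\le1/2$.

The method has two inputs: $\sg^2$, and a number $\kappa>0$ which bounds the noise in any single direction. Put $d_\kappa=\sg^2/\kappa$ and
\[
\varphi(A)=\begin{cases}\log\big(e+\min(K(P),B/d_\kappa)\big)&\text{if $A$ is moderate,}\\ \log(e+K(P))&\text{otherwise.}\end{cases}
\]
Let $\pen(A)=C_0\kappa B\varphi(A)$, where $C_0$ is a numerical constant. With $\rho_j=(\sg^2/2-\|W_j\|^2)_+$, define
\begin{align*}
Q(A)&=\|AY\|^2+\sum_{i,j}\rho_jA_{ij}^2,\\
f(A)&=Q(A)-\ip{Y''}{AY'}-\ip{Y'}{AY''}+\pen(A).
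\end{align*}
The $\rho_j$ raise the estimated variance of each bag to at least $\sg^2/2$. Minimizing over all candidates, set
\begin{equation}\label{eq:est}
\hat A_1\in\arg\min_A f(A),\quad
\hat A_2\in\arg\min_A\Big\{f(A)-\tfrac14Q(A-\hat A_1)\Big\},\quad
\tilde\mu=\tfrac12(\hat A_1+\hat A_2)Y.
\end{equation}
The objectives are lower semicontinuous on a compact set, and we take measurable minimizers. Each $\tilde\mu_i$ is a convex combination of naive estimators, with weights that depend only on inner products of the data. The two-step rule is a variant of the star algorithm \citep{A07}, of greedy Q-aggregation \citep{DRZ12} and of the midpoint estimator \citep{KRV24}.

\section{THEORETICAL RESULTS}\label{sec:theory}

Throughout, $c$ and $C$ denote positive numerical constants, which we have not optimized. We use two conditions, each for all $i\in[B]$.
\begin{itemize}
\item[(A1)] There is a function $\psi_i\ge0$ of the first half of bag $i$, with $\E\psi_i\le1$, such that
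\[
\E\exp\big(\ip{u}{Y_i'-\mu_i}-\psi_i\big)\le\exp(\kappa\|u\|^2/2)\qquad\text{for all }u\in\cH.
\]
\item[(A2)] $\E\max(\|W_i\|^2,\sg^2/2)\le\sg^2+\kappa$.
\end{itemize}
With $\psi_i=0$, (A1) is sub-Gaussianity; the correction $\psi_i$ accommodates heavier tails. Propositions~\ref{prop:gauss} and~\ref{prop:kme} verify both conditions.

For $K\in[B]$ and $\tau\ge0$, define
\[
\cM(K,\tau)=\big\{\mu:\ \|(I-P)\mu\|^2\le\tau(B-K)\sg^2\text{ for some partition $P$ with $K$ cells}\big\}.
\]
In words, the pooled within-group variance of the means is at most $\tau\sg^2$. This class contains every configuration covered by $K$ balls of radius $\sg\sqrt{\tau/2}$. Indeed, such a covering gives $K$ cells of squared diameter at most $2\tau\sg^2$, and a cell $V$ of size $v$ contributes
\begin{equation}\label{eq:diam}
\frac1{2v}\sum_{i,j\in V}\|\mu_i-\mu_j\|^2\le(v-1)\tau\sg^2
\end{equation}
to $\|(I-P)\mu\|^2$.

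\subsection{A General Result}

\begin{theorem}\label{th:main}
Assume model \eqref{eq:model}, (A1) and (A2). For a suitable numerical constant $C_0$, the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:oracle}
R(\tilde\mu)\le\min_A\Big\{\frac{\|(I-A)\mu\|^2}{B\sg^2}+\frac{\|A\|_F^2}{B}+\frac{C\varphi(A)}{d_\kappa}\Big\},
\end{equation}
where the minimum is over all candidates. In particular, for every $K\in[B]$ and $\tau\in[0,1]$ such that $\mu\in\cM(K,\tau)$,
\begin{equation}\label{eq:main}
R(\tilde\mu)\le\frac{\tau}{1+\tau}+\frac KB\,\frac1{1+\tau}+\frac{C}{d_\kappa}\log\Big(e+\min\Big(K,\frac{B}{d_\kappa}\Big)\Big).
\end{equation}
For $\tau>1$ the same holds with $\log(e+K)$ as the logarithmic factor.
\end{theorem}

\paragraph{Discussion.}
\begin{itemize}
\item The leading term is the factor of \citet{MFB21}. It now holds on a larger class, unconditionally, without a second data set, and for all $(K,\tau)$ at once, including $\tau=0$.
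\item The remainder stays bounded as $B\to\infty$ with $K$ fixed, whereas the earlier guarantees become void. If $B\lesssim d_\kappa$, the remainder in \eqref{eq:main} is $O(1/d_\kappa)$ for every $K$.
\item Inequality \eqref{eq:oracle} also adapts to groups of different widths. By \eqref{eq:diam}, a cell of size $v\ge2$ and squared diameter $t\sg^2$ contributes at most $\Phi(t/2,1/v)$ per task to the leading term. The oracle factor of \citet{MFB21}, and of \citet{BFM24} for equal naive risks, is $\Phi(t(1-1/v),1/v)$ for this cell, which is no smaller.
\end{itemize}

\subsection{Variants without Knowledge of the Noise}

The estimator \eqref{eq:est} uses $\sg^2$ and $\kappa$, and it searches over partitions. Both features can be removed at the price of a larger remainder.

\begin{proposition}\label{prop:variants}
Assume model \eqref{eq:model} and (A1). Fix $K_0\in[B]$ and apply \eqref{eq:est} with $\rho_j=0$ and $\pen=0$, minimizing over either
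\begin{itemize}
\item[(a)] the candidates with at most $K_0$ cells, or
\item[(b)] the matrices $\gamma I+(1-\gamma)P$, where $\gamma\in[0,1]$ and $P$ is any orthogonal projection of rank at most $K_0$.
\end{itemize}
Whenever $K\le K_0$ and $\mu\in\cM(K,\tau)$, the difference $R(\tilde\mu)-\Phi(\tau,K/B)$ is at most $C\log(e+K_0)/d_\kappa$ in case (a), and at most $CK_0/d_\kappa$ in case (b).
\end{proposition}

Variant (a) with $K_0=B$ has no tuning parameter and already has remainder $O(\log(e+B)/d_\kappa)$. In variant (b), $\|AY\|^2=\gamma^2\|Y\|^2+(1-\gamma^2)\ip{Y}{PY}$, so both objectives are affine in $P$. Each step reduces to a search over the scalar $\gamma$, with one $B\times B$ eigendecomposition per value.

\subsection{The Gaussian Setting}

\begin{proposition}\label{prop:gauss}
If $\mathbb{P}_i=\mathcal{N}(\mu_i,\Sigma_i)$ for all $i$, then (A1) and (A2) hold for every $\kappa\ge2\max_i\|\Sigma_i\|_\op/N_i$.
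\end{proposition}

Thus we can take $d_\kappa=\deff/2$ if $\tr\Sigma_i\ge\deff\|\Sigma_i\|_\op$ for all $i$. Note that $\tr\Sigma/\|\Sigma\|_\op\ge\sqrt{d^\bullet}$ for every $\Sigma$. Under \eqref{eq:GI} we have $d_\kappa=d/2$, and both terms of \eqref{eq:main} are optimal.

\begin{theorem}\label{th:minimax}
Assume \eqref{eq:GI}, let $K<B$ and $\tau\in[0,1]$, and put
\[
R^*=\inf_{\hat\mu}\sup_{\mu\in\cM(K,\tau)}R(\hat\mu),\qquad
\delta=\min\Big\{1,\ \frac1d\log\Big(e+\min\Big(K,\frac Bd\Big)\Big)\Big\}.
\]
Then $-2/(Bd)\le R^*-\Phi(\tau,K/B)\le C\delta$. If moreover $d\ge4$, $B\ge80d$ and $2\le K\le B/2$, then
\[
c\,\delta\le R^*-\Phi(\tau,K/B)\le C\delta.
\]
\end{theorem}

This answers the two questions of \citet{MFB21} for the averaged risk. The factor $\Phi$ is minimax with its exact constant. The logarithm disappears when $B\lesssim d$, and otherwise its correct argument is $\min(K,B/d)$.

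Their theorem also bounds the risk of each task, by a factor of at most $\tau/(1+\tau)+1/v$ when $v$ neighbors are detected. One may ask whether this factor, with $v$ the true number of neighbors, is also attainable up to $O((\log B)/d)$. It is not.

\begin{proposition}\label{prop:single}
Assume \eqref{eq:GI} with $d\ge2$ and $d^6\le B\le e^d$, and let $\tau\in(0,1]$. For every estimator $\hat\mu_1$ there are means such that $\|\mu_j-\mu_1\|^2\le\tau\sg^2$ for at least $d$ indices $j\ne1$, and
\[
\frac{\MSE(1,\hat\mu_1)}{\sg^2}\ge\frac\tau{1+\tau}+\frac17\sqrt{\frac{\tau\log B}{d}}-\frac{11}d.
\]
\end{proposition}

Theorem~\ref{th:main} therefore cannot be obtained by summing individual guarantees of this form.

\subsection{The Kernel Mean Embedding Framework}

The next result requires only square integrability.

\begin{proposition}\label{prop:kme}
For $M>0$, let $T_i(M)=\E[\|\xi\|^2\mathbf 1\{\|\xi\|>M\}]$, where $\xi=X_1^{(i)}-\mu_i$. Conditions (A1) and (A2) hold as soon as, for some $M>0$,
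\[
\kappa\ge C\max_i\Big\{\frac{\|\Sigma_i\|_\op}{N_i}+\frac{M^2\log N_i}{N_i^2}+\frac{T_i(M)}{N_i}\Big\}.
\]
\end{proposition}

Consider the KME assumptions of \citet{MFB21}: the kernel is bounded by $L^2$, $N_i=N$, and $\tr\Sigma_i\ge\deff\|\Sigma_i\|_\op$. Taking $M=2L$ gives $T_i(M)=0$. Theorem~\ref{th:main} then yields, for all $K$ and $\tau\geq 0$ with $\mu\in\cM(K,\tau)$,
\[
R(\tilde\mu)\le\Phi(\tau,K/B)+C\Big(\frac1\deff+\frac{L^2\log N}{N^2\sg^2}\Big)\log(e+K).
\]
For comparison, suppose $N\sg^2$ is of order $L^2$. Their result requires $\tau\gtrsim(\deff^{-1/2}+N^{-1/4})\sqrt{\log B}$, while our remainder has order $(\deff^{-1}+N^{-1}\log N)\log(e+K)$.

Unbounded kernels are covered too. If $\E\|\xi\|^4\le m_4(N\sg^2)^2$ for each task, then $T_i(M)\le m_4(N\sg^2)^2/M^2$. Optimizing $M$ allows $1/d_\kappa=C(\deff^{-1}+\sqrt{m_4(\log N)/N})$.

\section{CONCLUSION}

For the averaged risk, not knowing which tasks are similar costs $\log(e+\min(K,B/d))/d$, which is far below the resolution of pairwise tests. Our results are statistical, and we have not evaluated the estimators numerically. We know no polynomial-time algorithm for \eqref{eq:est}, and the evidence of \citet{EGV24} for a computational gap in clustering suggests that there may be none with the same guarantee for large $K$. The exact second-order term for $B\ll d$, which we bound by $O(1/d)$, also remains open.

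\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Put $\eps'=Y'-\mu$ and $\eps''=Y''-\mu$, and define
\[
Z(A)=\ip{\eps''}{AY'}+\ip{\eps'}{AY''},\qquad
\cL(A)=\|AY-\mu\|^2+\sum_{i,j}\rho_jA_{ij}^2.
\]
The map $Z$ is linear. Expanding the square gives
\begin{equation}\label{eq:identity}
\cL(A)=f(A)-\pen(A)+Z(A)+\|\mu\|^2.
\end{equation}
Fix a deterministic candidate $A^*$. As in \citet{B18}, the aim is to absorb $Z(A-A^*)$ into a quadratic term.

\subsection{A Deterministic Reduction}

\begin{lemma}\label{lem:det}
Suppose that $Z(A-A^*)\le Q(A-A^*)/12+\pen(A)+T$ for all candidates $A$, where $T$ does not depend on $A$. Then $\|\tilde\mu-\mu\|^2\le\cL(A^*)+\pen(A^*)+T$.
\end{lemma}

\begin{proof}
Let $b=\cL(A^*)+\pen(A^*)+T$. By \eqref{eq:identity},
\[
\cL(A)\le b+f(A)-f(A^*)+Q(A-A^*)/12.
\]
Put $q=Q(\hat A_1-\hat A_2)$ and $q^*=Q(\hat A_1-A^*)$. By construction, $f(\hat A_1)\le f(A^*)$ and $f(\hat A_2)\le f(A^*)+(q-q^*)/4$. Since $Q$ is a nonnegative quadratic form, $Q(\hat A_2-A^*)\le2q+2q^*$. Hence
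\[
\cL(\hat A_1)+\cL(\hat A_2)\le2b+\frac{q-q^*}4+\frac{2q+3q^*}{12}=2b+\frac{5q}{12}.
\]
The parallelogram identity now gives
\[
\|\tilde\mu-\mu\|^2\le\cL\Big(\frac{\hat A_1+\hat A_2}2\Big)=\frac{\cL(\hat A_1)+\cL(\hat A_2)}2-\frac q4\le b.\qedhere
\]
\end{proof}

\subsection{Counting Nearby Partitions}

The following local entropy bound does not depend on the number of cells. Its proof uses the min-wise hashing idea of \citet{Br97}.

\begin{lemma}\label{lem:count}
For every partition $P^\circ$ and every $r>0$, at most $2(e(1+4r))^B$ partitions $P$ satisfy $\|P-P^\circ\|_F^2\le r$. Consequently, the weights
\[
x_P=8B\log\big(e+\min(K(P),\|P-P^\circ\|_F^2)\big)
\]
satisfy $\sum_Pe^{-x_P}\le1$.
\end{lemma}

\begin{proof}
Let $V_i$ and $V_i^\circ$ be the cells of $i$ in $P$ and $P^\circ$. Computing row by row,
\begin{equation}\label{eq:rows}
\|P-P^\circ\|_F^2=\sum_i\frac{|V_i\triangle V_i^\circ|}{|V_i||V_i^\circ|}.
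\end{equation}
Order $[B]$ uniformly at random, and call the first element of a set its leader. Put $z_i=0$ if $V_i$ and $V_i^\circ$ have the same leader. Otherwise let $z_i$ be the position of the leader of $V_i$. Given the order and $P^\circ$, the vector $z$ determines the leader of every $V_i$, and hence determines $P$.

Let $U=V_i\cup V_i^\circ$. We have $z_i\ne0$ exactly when the leader of $U$ lies in $V_i\triangle V_i^\circ$. This event has probability $|V_i\triangle V_i^\circ|/|U|$. It is independent of the position $t$ of the leader of $U$, and $\E t=(B+1)/(|U|+1)\le B/|V_i|$.

If the leader of $U$ is in $V_i\setminus V_i^\circ$, then $z_i=t$. If it is in $V_i^\circ\setminus V_i$, then, given $t$, the set $V_i$ occupies a uniform subset of the last $B-t$ positions. In that case $z_i-t$ has conditional mean $(B-t+1)/(|V_i|+1)\le B/|V_i|$. Therefore
\[
\E z_i\le\frac{|V_i\triangle V_i^\circ|}{|U|}\cdot\frac{2B}{|V_i|}\le2B\,\frac{|V_i\triangle V_i^\circ|}{|V_i||V_i^\circ|}.
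\]
By \eqref{eq:rows} and Markov's inequality, each $P$ in the ball has $\sum_iz_i\le4Br$ with probability at least $1/2$. So there is one order for which this holds for at least half of these partitions. The number of nonnegative integer vectors with sum at most $4Br$ is $\binom{\lfloor4Br\rfloor+B}{B}\le(e(1+4r))^B$. This proves the first claim.

For an integer $n\ge1$, it follows that at most $(n+1)^{5B}$ partitions have $n-1\le\|P-P^\circ\|_F^2<n$. Also, at most $K^B$ partitions have $K$ cells. Thus
\[
\sum_Pe^{-x_P}\le\sum_{n\ge1}(n+1)^{-3B}+\sum_{K\ge1}(e+K)^{-7B}\le1.\qedhere
\]
\end{proof}

\subsection{Uniform Control of the Noise}

For a bounded set $\cD$ of matrices and $y,\zeta\in\cH^B$, let $w_\cD(y,\zeta)$ be the smallest $w\ge0$ such that
\[
\max\big(|\ip{\zeta}{Dy}|,\ |\ip{D\zeta}{Dy}|\big)\le w\|Dy\|\qquad\text{for all }D\in\cD.
\]
This function is lower semicontinuous, hence measurable. Say that $\cD$ has \emph{size at most $p$} if, for every $y$, there is a set $U$ of at most $e^p$ points in the unit ball of $\cH^B$ with
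\[
w_\cD(y,\zeta)\le5\max_{u\in U}|\ip u\zeta|\qquad\text{for all }\zeta.
\]

\begin{lemma}\label{lem:noise}
Assume (A1). Let $(\cD_m)$ be finitely many deterministic sets of sizes at most $p_m$, and let $\sum_me^{-x_m}\le1$. There is a random variable $\Xi\ge0$ with $\E\Xi\le12B$ such that, for all $m$ and $D\in\cD_m$, with $h^2=100\kappa(p_m+x_m+\Xi)$,
\begin{align}
Z(D)&\le\|DY\|^2/24+100h^2,\label{eq:Z}\\
\sum_{i,j}D_{ij}^2\|W_j\|^2&\le9\|DY\|^2+12h^2.\label{eq:diag}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: linear forms.} For $S\subset[B]$, let $W_S$ be $W$ with the entries outside $S$ set to zero. Let $(y,\zeta)$ be one of the pairs
\[
(Y',\eps''),\qquad(Y'',\eps'),\qquad(\mu,\eps'),\qquad(W_S,W_{S^c}).
\]
Let $\Psi$ be the sum of the corrections $\psi_i$ over the half-bags on which $\zeta$ depends. Then $(\zeta,\Psi)$ is independent of $y$, and $\E\Psi\le2B$. By (A1) and independence of the half-bags,
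\[
\E\exp\big(s\ip u\zeta-\kappa s^2/2-\Psi\big)\le1\qquad(s\in\R,\ \|u\|\le1).
\]
Integrating over $s\sim\mathcal N(0,1/\kappa)$, as in the method of mixtures \citep{PKL04}, gives $\E\exp(\ip u\zeta^2/(4\kappa)-\Psi)\le\sqrt2$. Define
\[
\Xi(y,\zeta)=\max_m\Big(\frac{w_{\cD_m}(y,\zeta)^2}{100\kappa}-p_m-x_m\Big)_+.
\]
Condition on $y$ and bound the maxima over $m$ and $u\in U$ by sums. This gives $\E e^{\Xi(y,\zeta)-\Psi}\le1+\sqrt2$, so $\E\Xi(y,\zeta)\le3B$ by Jensen's inequality. Let $\E_S$ denote the uniform average over $S\subset[B]$, and set
\[
\Xi=\Xi(Y',\eps'')+\Xi(Y'',\eps')+\Xi(\mu,\eps')+\E_S\,\Xi(W_S,W_{S^c}).
\]
Then $w_{\cD_m}\le h$ for the first three pairs, and $\E_S\,w_{\cD_m}(W_S,W_{S^c})^2\le h^2$.

\emph{Step 2: proof of \eqref{eq:Z}.} Put $a^2=\|DY'\|^2+\|DY''\|^2$. We have
\begin{align*}
\ip{DY'}{DY''}&=\|D\mu\|^2+\ip{D\eps'}{D\mu}+\ip{D\eps''}{DY'}\\
&\ge\|D\mu\|^2-h\|D\mu\|-ha\ \ge\ -\tfrac54h^2-\tfrac14a^2.
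\end{align*}
Since $4\|DY\|^2=a^2+2\ip{DY'}{DY''}$, it follows that
\begin{equation}\label{eq:halves}
a^2\le8\|DY\|^2+5h^2.
\end{equation}
Hence $Z(D)\le\sqrt2\,ha\le4h\|DY\|+4h^2\le\|DY\|^2/24+100h^2$.

\emph{Step 3: proof of \eqref{eq:diag}.} Let $g$ be the left side of \eqref{eq:diag}, and let $b=\|DW\|^2$. Then $g$ is the diagonal part of the sum $b=\sum_{j,k}(D^TD)_{jk}\ip{W_j}{W_k}$. We use decoupling by a random subset (see \citealp[Section~6.1]{V18}). Direct computation gives
\[
\E_S\ip{DW_S}{DW_{S^c}}=\frac{b-g}4,\qquad\E_S\|DW_S\|^2=\frac{b+g}4.
\]
By Step 1 and Cauchy--Schwarz, $g-b\le2h\sqrt{b+g}\le(b+g)/2+2h^2$. Thus $g\le3b+4h^2$. Finally, $b=a^2/2-\|DY\|^2\le3\|DY\|^2+\frac52h^2$ by \eqref{eq:halves}.
\end{proof}

\subsection{End of the Proof}

\emph{Sizes.} For a partition $P$, let $\cD_P$ be the set of differences $A-A^*$, where $A$ ranges over the candidates built on $P$. Since $I-A=(I-\Gamma)(I-P)$, each $D\in\cD_P$ has $\|D\|_\op\le2$. It also lies in the space $E$ spanned by $I$, $A^*$ and the matrices $\Lambda(I-P)$ with $\Lambda$ diagonal, and $\dim E\le3B$.

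Fix $y$. Take $1/4$-nets of the unit ball of $(E,\|\cdot\|_\op)$ and of the unit ball of the subspace $Ey\subset\cH^B$, each with at most $9^{3B}$ points. The supremum of $|\ip{G\zeta}{z}|=|\ip{\zeta}{G^Tz}|$ over the two balls is at most twice its maximum over the nets. Apply this with $G\in\{I,D/2\}$ and $z=Dy/\|Dy\|$. It shows that $\cD_P$ has size at most $6B\log9\le14B$.

\emph{Weights.} Let $A^\circ$, with parameters $(P^\circ,\Gamma^\circ)$, be a moderate candidate closest to $A^*$ in Frobenius norm. It is deterministic. We apply Lemma~\ref{lem:noise} to the sets $\cD_P$, with $p_P=14B$ and the weights $x_P$ of Lemma~\ref{lem:count}.

Let $A$ be a candidate built on $P$, and let $D=A-A^*$. Suppose first that $A$ is moderate. From $(A-A^\circ)P=(I-\Gamma^\circ)(I-P^\circ)P$ we get $\|(I-P^\circ)P\|_F\le2\|A-A^\circ\|_F$. The same holds with the two candidates exchanged. Since $\|A-A^\circ\|_F\le2\|D\|_F$ by the choice of $A^\circ$,
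\[
\|P-P^\circ\|_F^2=\|(I-P^\circ)P\|_F^2+\|(I-P)P^\circ\|_F^2\le32\|D\|_F^2.
\]
For $r\ge0$ and $\theta\in(0,1)$,
\[
\log(e+r)\le\log\Big(e+\frac B{d_\kappa}\Big)+\log\Big(1+\frac{rd_\kappa}B\Big)\le\log\Big(e+\frac B{d_\kappa}\Big)+\log\frac1\theta+\frac{\theta rd_\kappa}B.
\]
We also always have $x_P\le8B\log(e+K(P))$. So for every candidate, moderate or not,
\begin{equation}\label{eq:xP}
x_P\le8B\varphi(A)+8B\log(1/\theta)+256\,\theta d_\kappa\|D\|_F^2.
\end{equation}

\emph{Absorbing the Frobenius norm.} Since $\|W_j\|^2+\rho_j\ge\sg^2/2$, inequality \eqref{eq:diag} gives
\[
\sg^2\|D\|_F^2\le18Q(D)+24h^2.
\]
Insert this and \eqref{eq:xP} into the definition of $h^2$, using $\kappa d_\kappa=\sg^2$:
\[
h^2\le100\kappa\big(14B+8B\varphi(A)+8B\log(1/\theta)+\Xi\big)+25600\,\theta\big(18Q(D)+24h^2\big).
\]
Take $\theta=10^{-10}$ and recall that $\varphi\ge1$. Rearranging gives $h^2\le Q(D)/2400+C\kappa(B\varphi(A)+\Xi)$. By \eqref{eq:Z}, there is then a numerical constant $C_0$ such that, for all candidates,
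\[
Z(A-A^*)\le Q(A-A^*)/12+C_0\kappa B\varphi(A)+C_0\kappa\Xi.
\]
Lemma~\ref{lem:det} yields $\E\|\tilde\mu-\mu\|^2\le\E\cL(A^*)+13C_0\kappa B\varphi(A^*)$.

\emph{Risk of $A^*$.} We have $\E\|Y_j-\mu_j\|^2=\E\|W_j\|^2$. Independence of the bags and (A2) give
\[
\E\cL(A^*)=\|(I-A^*)\mu\|^2+\sum_{i,j}(A^*_{ij})^2\,\E\big[\|W_j\|^2+\rho_j\big]\le\|(I-A^*)\mu\|^2+(\sg^2+\kappa)\|A^*\|_F^2.
\]
The rows of $A^*$ are probability vectors, so $\kappa\|A^*\|_F^2\le\kappa B$. This proves \eqref{eq:oracle}.

If $\mu\in\cM(K,\tau)$, take the corresponding partition and $\gamma_i=\gamma=\tau/(1+\tau)$. This candidate is moderate when $\tau\le1$, and
\begin{equation}\label{eq:Phi}
\frac{\|(I-A)\mu\|^2}{\sg^2}+\|A\|_F^2\le(1-\gamma)^2\tau(B-K)+K+\gamma^2(B-K)=B\,\Phi(\tau,K/B).
\end{equation}
The remaining claims follow. \qed

\section{Proof of Proposition~\ref{prop:variants}}

Let $A^*$ be the candidate used in \eqref{eq:Phi}. It belongs to both families, and $\E\|A^*Y-\mu\|^2\le B\sg^2\Phi(\tau,K/B)$. The proof of Lemma~\ref{lem:det} applies to any family, also with $\rho_j=0$ and $\pen=0$. So if \eqref{eq:Z} holds for all $D=A-A^*$ with a common $h$, we may take $T=100h^2$. It remains to bound $\E h^2$.

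(a) Use the sets $\cD_P$ with $K(P)\le K_0$, and $x_P=B\log K_0$. Then $\E h^2\le C\kappa B\log(e+K_0)$.

(b) Let $\cD$ be the set of all differences $A-A^*$. We show that it has size at most $44BK_0$, which gives $\E h^2\le C\kappa BK_0$.

Each $D\in\cD$ is symmetric with $\|D\|_\op\le1$. Both $D$ and $D^2$ are a multiple of $I$ plus a matrix of rank at most $2K_0$. Fix $y$, and identify arrays having entries in $\mathrm{span}(y_1,\dots,y_B)$ with matrices having $B$ rows and at most $B$ columns. Let $\mathcal R_r$ be the set of those of rank at most $r$. Then $Dy$ and $D^2y$ have norm at most $\|Dy\|$, and are of the form $u=ty+z$ with $t\in\R$ and $z\in\mathcal R_{2K_0}$.

Let $y^\circ$ be $y$ minus its best approximation in $\mathcal R_{2K_0}$. For such a $u$ we have $\|ty^\circ\|\le\|u\|$. Hence $u-ty^\circ$, which belongs to $\mathcal R_{4K_0}$, has norm at most $2\|u\|$. With $0/0=0$, we obtain
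\[
w_\cD(y,\zeta)\le\frac{|\ip{\zeta}{y^\circ}|}{\|y^\circ\|}+2\sup\big\{|\ip\zeta z|:\ z\in\mathcal R_{4K_0},\ \|z\|\le1\big\}.
\]
By Lemma~3.1 of \citet{CP11}, the $n_1\times n_2$ matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net with at most $(9/\epsilon)^{(n_1+n_2+1)r}$ elements. Take $\epsilon=1/4$ and $r=4K_0$. By the singular value decomposition, the difference between a point and its net approximation is a sum of two elements of $\mathcal R_r$ of norm at most $1/4$. So the supremum above is at most twice the maximum over the net. Adding $y^\circ/\|y^\circ\|$ to the net gives a suitable set $U$, with $|U|\le1+36^{12BK_0}\le e^{44BK_0}$. \qed

\section{Lower Bounds in the Gaussian Setting}

By sufficiency and rescaling, assume $N=1$, so that $\sg^2=d$. Write $F(a,n)=an/(a+n)$, and note that $\partial_nF=(a/(a+n))^2\le1$. The next lemma is a finite-dimensional form of Pinsker's bound for a ball. We include a proof because the size of the error matters.

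\begin{lemma}\label{lem:sphere}
Let $\vartheta$ be uniform on the sphere of radius $s\ge0$ in $\R^n$, and observe $y\sim\mathcal N(\vartheta,I_n)$. The Bayes risk for squared error is at least $F(s^2,n)-2$.
\end{lemma}

\begin{proof}
We may assume $s>0$ and $n\ge3$. Put $x=s\|y\|$. Given $y$, the cosine $t$ of the angle between $\vartheta$ and $y$ has density proportional to $(1-t^2)^{(n-3)/2}e^{xt}$. Let $a=\E[t\mid y]\in[0,1)$. The posterior mean is $say/\|y\|$, so the Bayes risk is $s^2(1-b)$ with $b=\E a^2$.

Integration by parts gives $(n-1)a=x\,\E[1-t^2\mid y]\le x(1-a^2)$. The function $z\mapsto z/(1-z)^2$ is convex on $[0,1)$. With $q=s^2/(n-2)$, it follows that
\[
\frac b{(1-b)^2}\le\frac{\E x^2}{(n-1)^2}=\frac{s^2(s^2+n)}{(n-1)^2}\le q+q^2.
\]
The left side equals $p+p^2$ for $p=b/(1-b)$, so $p\le q$. The Bayes risk is thus at least $s^2/(1+q)=F(s^2,n-2)\ge F(s^2,n)-2$.
\end{proof}

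\subsection{Proof of Theorem~\ref{th:minimax}}

The upper bound follows from Theorem~\ref{th:main}, Proposition~\ref{prop:gauss} and $R(Y)=1$.

For the lower bounds, write $\Phi=\Phi(\tau,K/B)$ and $m=B-K$, so that $Bd\,\Phi=Kd+F(\tau md,md)$. Fix an integer $k\ge0$ with $2^k\le K$ and $k\le d/4$. Define a prior with the following independent components.
\begin{itemize}
\item The first $K-2^k$ means have i.i.d.\ $\mathcal N(0,\omega)$ coordinates.
\item For the other $B'=m+2^k$ means, the first $k$ coordinates are independent uniform signs.
\item The last $d-k$ coordinates of these $B'$ means equal $\beta+\vartheta_i$. Here $\beta\sim\mathcal N(0,\omega I_{d-k})$, and $\vartheta$ is uniform on the sphere of squared radius $\tau md$ in the subspace $\{\sum_i\vartheta_i=0\}$. This subspace has dimension $(B'-1)(d-k)\ge m(d-k)$.
\end{itemize}
Put the first $K-2^k$ tasks in singleton cells, and group the others by sign pattern. The within-cell sum of squares is at most $\|\vartheta\|^2=\tau md$. Refining to exactly $K$ cells does not increase it. So the prior is supported on $\cM(K,\tau)$.

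The components lie in orthogonal subspaces and are observed with independent noise, so their Bayes risks add. Each of the $(K-2^k)d+(d-k)$ Gaussian directions contributes $1$ in the limit $\omega\to\infty$. For a sign, the observation $y$ has density $e^{-1/2}\cosh y$ with respect to $\mathcal N(0,1)$, and the posterior variance is $\cosh^{-2}y$. With $g\sim\mathcal N(0,1)$, its Bayes risk is
\[
e^{-1/2}\,\E[1/\cosh g]\ge e^{-1/2}\,\E e^{-g^2/2}=(2e)^{-1/2}.
\]
Together with Lemma~\ref{lem:sphere}, this gives
\begin{equation}\label{eq:lower}
Bd\,R^*\ge(K-2^k)d+(d-k)+\frac{km}{\sqrt{2e}}+F\big(\tau md,m(d-k)\big)-2.
\end{equation}
For $k=0$ the right side is $Bd\,\Phi-2$, which is the first lower bound.

Under the additional assumptions, choose
\[
k=\Big\lfloor\min\Big\{\log_2K,\ \frac d4,\ \log_2\frac B{40d}\Big\}\Big\rfloor.
\]
Then $k\ge1$ and $k\ge c\,d\delta$. For $\tau\le1$ and $n\ge3md/4$, we have $\partial_nF(\tau md,n)\le16/49$. Hence
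\[
F\big(\tau md,m(d-k)\big)\ge F(\tau md,md)-\tfrac{16}{49}km.
\]
Moreover $(2e)^{-1/2}-16/49\ge1/10$, $d-k\ge2$, and $2^kd\le B/40\le m/20$. So \eqref{eq:lower} gives
\[
Bd\,(R^*-\Phi)\ge\frac{km}{10}-2^kd\ge\frac{km}{20}\ge\frac{kB}{40},
\]
and $R^*-\Phi\ge k/(40d)\ge c\,\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:single}}

Let $r=\frac12\sqrt{\log B}$ and $s=\sqrt{\tau d}+r\le\frac32\sqrt d$. Draw $u$ uniformly on the unit sphere and put $\mu_1=su$. Among the other tasks, fix $d$ disjoint blocks of size $q=\lfloor(B-1)/d\rfloor\ge B/(2d)$. Independently in each block, give mean $ru$ to one uniformly chosen task. All remaining means are zero. Task 1 then has the required $d$ neighbors.

Given $u$, compare the law of $(Y_j)_{j\ge2}$ with that of pure noise. The second moment of the likelihood ratio is
\[
1+\chi^2=\Big(1+\frac{e^{r^2}-1}q\Big)^d\le\exp(2d^2B^{-3/4})\le1+\frac4{d^2}.
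\]
So the total variation distance is at most $\frac12\sqrt{\chi^2}\le1/d$.

Projecting $\hat\mu_1$ on the ball of radius $s$ does not increase its loss, and makes the loss at most $4s^2\le9d$. Replacing $(Y_j)_{j\ge2}$ by pure noise then changes the Bayes risk by at most $9$. After this replacement Lemma~\ref{lem:sphere} applies, so the original Bayes risk is at least $F(s^2,d)-11$. Finally,
\[
F(s^2,d)-\frac{\tau d}{1+\tau}=\frac{d^2(s^2-\tau d)}{(s^2+d)(\tau d+d)}\ge\frac{2r\sqrt{\tau d}}{6.5}\ge\frac17\sqrt{\tau d\log B}.
\]
Dividing by $d$ completes the proof. \qed

\section{Proofs of Propositions~\ref{prop:gauss} and~\ref{prop:kme}}\label{app:noise}

We drop the task index. Both conditions are preserved when $\kappa$ increases.

Let $V$ be a real random variable with $\E V\le\sg^2$. Replace $V$ by the larger variable $V-\E V+\sg^2$, and use $(x-a)_+\le x^2/(4a)$. This gives
\begin{equation}\label{eq:floor}
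\E\max(V,\sg^2/2)\le\sg^2+\E(\E V-V-\sg^2/2)_+\le\sg^2+\frac{\mathrm{Var}\,V}{2\sg^2}.
\end{equation}

\subsection{Gaussian Data}

Since $\eps'\sim\mathcal N(0,2\Sigma/N)$, (A1) holds with $\psi=0$. Since $W\sim\mathcal N(0,\Sigma/N)$, we have $\mathrm{Var}\|W\|^2=2\tr\Sigma^2/N^2\le2\sg^2\|\Sigma\|_\op/N$. Now \eqref{eq:floor} gives (A2). \qed

\subsection{General Data}

\emph{Condition (A2).} Write $W=N^{-1}\sum_ks_k\xi_k$, with $\xi_k=X_k-\mu$ and fixed signs $s_k$. Let
\[
V=\frac1{N^2}\sum_k\|\xi_k\|^2\mathbf 1\{\|\xi_k\|\le M\}+\frac1{N^2}\sum_{k\ne l}s_ks_l\ip{\xi_k}{\xi_l}.
\]
Then $\|W\|^2-V$ is nonnegative with mean $T(M)/N$. The two sums are uncorrelated, so
\[
\mathrm{Var}\,V\le\frac{M^2\tr\Sigma}{N^3}+\frac{2\tr\Sigma^2}{N^2}\le\sg^2\Big(\frac{M^2}{N^2}+\frac{2\|\Sigma\|_\op}N\Big).
\]
Condition (A2) follows from \eqref{eq:floor}.

\emph{Condition (A1).} Let $n=N/2$. For $k\le n$, let $\eta_k$ be the centered version of $n^{-1}\xi_k\mathbf 1\{\|\xi_k\|\le M\}$. Write $\eps'=\eps^\flat+\eps^\sharp$ with $\eps^\flat=\sum_k\eta_k$. Then
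\[
\|\eta_k\|^2\le b:=4M^2/n^2,\qquad\E\|\eps^\sharp\|^2\le T(M)/n.
\]
Put $\hat S=\sum_k\eta_k\otimes\eta_k$, $S=\E\hat S$ and $\lambda=\|S\|_\op\le\|\Sigma\|_\op/n$.

We use the intrinsic-dimension matrix Chernoff inequality \citep[Theorem~7.2.1]{T15} in the following form. If $\hat S$ is a sum of independent positive semidefinite matrices of norm at most $b$, with mean $S$ and $\lambda=\|S\|_\op>0$, then
\[
\mathbb P(\|\hat S\|_\op\ge s)\le\frac{2\tr S}\lambda\Big(\frac{e\lambda}s\Big)^{s/b}\qquad\text{for }s\ge\lambda+b.
\]
Take $s=e^2\lambda+b\log(2e^2n^3)$ and $G=\{\|\hat S\|_\op\le s\}$. Since $\tr S\le nb\le ns$,
\[
\mathbb P(G^c)\le2e^2\,\frac{\tr S}s\,e^{-s/b}\le n^{-2}.
\]
This bound is trivial if $\lambda=0$. It extends to $\cH$ by applying it, with the same $s$, to the compressions of $\hat S$ to increasing finite-dimensional subspaces, whose norms increase to $\|\hat S\|_\op$.

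For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. This follows from $x-x^2/2\le\log(1+x)$ for $x\ge0$, and from $e^x\le1+x+x^2/2$ for $x\le0$. Applying it to each $\ip u{\eta_k}$ gives the self-normalized inequality of \citet{BT08}:
\[
\E\exp\big(\ip u{\eps^\flat}-\ip u{\hat Su}/2\big)\le\exp(\lambda\|u\|^2/2).
\]
Let $\kappa^\flat=s+\lambda\ge2b$. It follows that $\E[e^{\ip u{\eps^\flat}}\mathbf 1_G]\le e^{\kappa^\flat\|u\|^2/2}$.

Let $\kappa^\sharp=10T(M)/n$ and define
\[
\psi=\log2+\frac{\|\eps^\flat\|^2}{2\kappa^\flat}\mathbf 1_{G^c}+\frac{\|\eps^\sharp\|^2}{2\kappa^\sharp},
\]
omitting the last term if $T(M)=0$. Apply $\ip uz\le t\|u\|^2/2+\|z\|^2/(2t)$ to $\eps^\sharp$ with $t=\kappa^\sharp$, and on $G^c$ also to $\eps^\flat$ with $t=\kappa^\flat$. Each of $G$ and $G^c$ then contributes at most $\frac12\exp((\kappa^\flat+\kappa^\sharp)\|u\|^2/2)$ to $\E\exp(\ip u{\eps'}-\psi)$.

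Since $\|\eps^\flat\|^2\le n^2b$, we have $\E\psi\le\log2+\frac14+\frac1{20}<1$. So (A1) holds with $\kappa^\flat+\kappa^\sharp$, which is at most the quantity in the statement. \qed

\begin{thebibliography}{99}\small
\bibitem[Audibert(2007)]{A07} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
\bibitem[Bellec(2018)]{B18} P. C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} 46, 2018.
\bibitem[Bercu and Touati(2008)]{BT08} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18, 2008.
\bibitem[Blanchard et al.(2024)]{BFM24} G. Blanchard, J.-B. Fermanian and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.
\bibitem[Broder(1997)]{Br97} A. Z. Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.
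\bibitem[Cand\`es and Plan(2011)]{CP11} E. J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem[Dai et al.(2012)]{DRZ12} D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy Q-aggregation. \emph{Ann. Statist.} 40, 2012.
\bibitem[Dalalyan and Salmon(2012)]{DS12} A. S. Dalalyan and J. Salmon. Sharp oracle inequalities for aggregation of affine estimators. \emph{Ann. Statist.} 40, 2012.
\bibitem[de la Pe\~na et al.(2004)]{PKL04} V. H. de la Pe\~na, M. J. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32, 2004.
\bibitem[Even et al.(2024)]{EGV24} B. Even, C. Giraud and N. Verzelen. Computation-information gap in high-dimensional clustering. \emph{COLT}, 2024.
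\bibitem[Feldman et al.(2014)]{FGF14} S. Feldman, M. R. Gupta and B. A. Frigyik. Revisiting Stein's paradox: multi-task averaging. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem[Fermanian et al.(2026)]{FLB26} J.-B. Fermanian, B. Le Bars and A. Bellet. Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings. arXiv:2603.02233, 2026.
\bibitem[Kanade et al.(2024)]{KRV24} V. Kanade, P. Rebeschini and T. Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem[Klopp et al.(2019)]{KLTZ19} O. Klopp, Y. Lu, A. B. Tsybakov and H. H. Zhou. Structured matrix estimation and completion. \emph{Bernoulli} 25, 2019.
\bibitem[Leung and Barron(2006)]{LB06} G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52, 2006.
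\bibitem[Marienwald et al.(2021)]{MFB21} H. Marienwald, J.-B. Fermanian and G. Blanchard. High-dimensional multi-task averaging and application to kernel mean embedding. \emph{AISTATS}, 2021. arXiv:2011.06794.
\bibitem[Tropp(2015)]{T15} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem[Vershynin(2018)]{V18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
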